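# A Dimension Threshold for the Divergence of Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the particles of Stein variational gradient descent (SVGD) with small step sizes can escape to infinity from a sub-Gaussian target with a Lipschitz score. For the usual radial kernels, escape is possible exactly when the dimension $d$ and the number of particles $n$ are both at least three. For each $d\ge3$, a single smooth target loses all $n$ particles, for every $n\ge 3$, from an open set of initializations and at the fastest possible order in time. For Gaussian and Matérn kernels, SVGD also diverges in Wasserstein distance, with probability tending to one, from an i.i.d. initialization that meets the hypotheses of the known finite-particle rate. The threshold in $d$ is that of the Morse–Sard theorem for functions with Lipschitz gradient.

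## 1 Introduction

Given a target distribution $P$ on $\mathbb R^d$ with density $e^{-V}$, Stein variational gradient descent [SVGD, 9] repeatedly moves $n$ particles along a kernel average of $-\nabla V$ while pushing them away from one another (Algorithm 1). With one particle this is gradient descent, and small steps never increase $V$. With several, the repulsion can push a particle uphill. We ask whether it can do so forever.

> **Algorithm 1** ($n$-particle SVGD [9])
>
> **Input:** potential $V$, kernel $k$, step sizes $(\epsilon_r)_{r\ge0}$, points $x_1^0,\dots,x_n^0$.
>
> For $r=0,1,\dots$ and each $i$, set
> $$x_i^{r+1}=x_i^r+\frac{\epsilon_r}{n}\sum_{j=1}^n\big[-k(x_j^r,x_i^r)\nabla V(x_j^r)+\nabla_1k(x_j^r,x_i^r)\big].$$
> **Output:** the measures $\mu_r^n=\frac1n\sum_i\delta_{x_i^r}$.

The question arises from the analysis of Shi and Mackey [16], who proved the first finite-particle rate in kernel Stein discrepancy (KSD) for sub-Gaussian targets with Lipschitz score. Their Lemma 3, like an earlier estimate of Lu et al. [11], allows the moments of $\mu^n_r$ to grow exponentially in the step size sum. This makes their discretization bound doubly exponential, and their Corollary 2 accordingly stops the algorithm early. Since their assumptions force $V$ to grow quadratically, one would expect the moments to stay bounded in truth.

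Later work has not settled the matter. Banerjee et al. [3] and Liu et al. [10] obtained order $n^{-1/2}$ KSD rates for time averages, but a small KSD need not keep mass near the target [6]. Balasubramanian et al. [2] proved Wasserstein bounds that are uniform in the averaging time, but for kernels with an added bilinear term. Priser et al. [13] studied the long-time limit, but for a version of SVGD with Langevin noise. We know of no earlier example in which small-step SVGD is unbounded for a confining potential, and of no proof of boundedness under the assumptions of [16].

Here we show that the answer depends on the dimension. Theorem 1 confines the particles for all time when $d\le2$ or $n\le2$, with no convexity or dissipativity. Theorem 2 shows that in every remaining case all of the particles can escape, and Corollary 1 identifies the exact order of worst-case moment growth. Finally, Theorem 3 shows that divergence can have probability close to one under the hypotheses of [16, Cor. 2].

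## 2 Notation and Assumptions

We write $|\cdot|$ for the Euclidean norm, $W_1$ for the 1-Wasserstein distance, and $b_r\triangleq\sum_{s<r}\epsilon_s$ for the sum of the nonnegative step sizes. The positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d$, $k$ and $P$. The relation $A\asymp B$ means $cB\le A\le CB$.

**Assumption 1** (Lipschitz score). $V$ is differentiable and $\nabla V$ is $L$-Lipschitz.

**Assumption 2** (Sub-Gaussian target). $\mathbb E_P[e^{a|X|^2}]<\infty$ for some $a>0$.

**Assumption 3** (Gaussian scale mixture kernel). $k(x,y)=f(|x-y|)$, where $f(t)=\int e^{-ut^2}\pi(du)$ for a probability measure $\pi$ on $(0,\infty)$ with finite second moment. We set $\kappa\triangleq2\int u\,\pi(du)$.

Assumption 2 is equivalent to Talagrand's $T_1$ inequality [18, Thm. 22.10]. Assumption 3 covers Gaussian kernels, inverse multiquadric (IMQ) kernels, and Matérn kernels of smoothness greater than 2. Appendix A checks that it implies the kernel conditions of [16] and the following facts.

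- **(K1)** $f(0)=1$, $f$ is real analytic on $(0,\infty)$, and $0<-f'(t)\le\kappa tf(t)$ for $t>0$.
- **(K2)** $k$ and its first two derivatives are bounded and vanish as $|x-y|\to\infty$.
- **(K3)** The kernel matrix of distinct points is positive definite.
- **(K4)** $1-f(t/2)\ge(1-f(t))/4$.

**Definition 1** (Kernel Stein discrepancy [6]). $\mathrm{KSD}(\mu,P)^2\triangleq\iint k_P\,d\mu\,d\mu$, where
$$k_P(x,y)\triangleq k\,\nabla V(x)\cdot\nabla V(y)-\nabla V(x)\cdot\nabla_2k-\nabla V(y)\cdot\nabla_1k+\nabla_1\cdot\nabla_2k .$$

It will be useful to view each particle as running gradient descent with an error.

**Lemma 1** (SVGD as inexact gradient descent). *Under Assumptions 1–3,*
$$c|x|^2-C\le V(x)\le C(1+|x|^2).\tag{1}$$
*If the particles have diameter $D$, a round with step size $\epsilon$ sends $x_i$ to $x_i^+=x_i-h_i(\nabla V(x_i)-\xi_i)$, where $0\le h_i\le\epsilon$ and, for every $\rho\ge0$,*
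$$|\xi_i|\le(L+\kappa)\Big(\rho+n\sup_{\rho<t\le D}tf(t)\Big).\tag{2}$$
*An empty supremum is zero. If $\epsilon\le1/L$, then*
$$V(x_i^+)\le V(x_i)+\tfrac{h_i}2\big(|\xi_i|^2-|\nabla V(x_i)|^2\big).\tag{3}$$

*Proof.* Assumption 1 gives the upper bound in (1). It also gives $V(y)\le V(x)+L/2$ on the half ball where $|y-x|\le1$ and $\nabla V(x)\cdot(y-x)\le0$. Hence $e^{-V(x)}\le C\,P(|X|\ge|x|-1)\le Ce^{-c|x|^2}$, which is the lower bound.

With $k_{ij}=k(x_i,x_j)$, take
$$h_i=\frac\epsilon n\sum_jk_{ij},\qquad \xi_i=\frac{\sum_j\big[k_{ij}(\nabla V(x_i)-\nabla V(x_j))+\nabla_1k(x_j,x_i)\big]}{\sum_jk_{ij}}.$$
By (K1), the $j$th term of the numerator has norm at most $(L+\kappa)|x_i-x_j|k_{ij}$. The denominator is at least 1. Splitting the sum at distance $\rho$ gives (2).

Finally, write $g=\nabla V(x_i)$. Since $Lh_i\le1$, we have $V(x_i^+)-V(x_i)\le-h_i\,g\cdot(g-\xi_i)+\frac{h_i}2|g-\xi_i|^2$, which is (3). ∎

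## 3 Confinement of SVGD

In any dimension, the second moment grows at most linearly in $b_r$ once the steps are small. A priori bounds of this kind are known (see [3, Lem. 3]). We record the version that we will show to be sharp.

**Lemma 2** (Linear moment growth). *Under Assumptions 1–3, if all $\epsilon_r\le1/L$, then $\mathbb E_{\mu^n_r}[V]\le\mathbb E_{\mu^n_0}[V]+\kappa d\,b_r/2$.*

*Proof.* Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. In $\mathcal H^d$, put $A=\int k(y,\cdot)\nabla V(y)\,d\mu_r^n(y)$ and $B=\int\nabla_1k(y,\cdot)\,d\mu_r^n(y)$. The particles move along the field $B-A$, whose supremum norm is at most $\|B-A\|$. Hence one round increases the mean of $V$ by at most
$$\epsilon_r\langle A,B-A\rangle+\tfrac{\epsilon_r}2\|B-A\|^2=\tfrac{\epsilon_r}2(\|B\|^2-\|A\|^2).$$
It remains to note that $\|B\|^2\le\nabla_1\cdot\nabla_2k(0,0)=\kappa d$. ∎

Our first theorem removes the dependence on $b_r$ in low dimensions and for very few particles.

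**Theorem 1** (Confinement of SVGD). *Suppose Assumptions 1–3 hold.*

*(a) If $d\le2$, there are $\theta\in(0,1)$ and $C$ such that, for every $n$, every initialization and all step sizes $\epsilon_r\le1/L$,*
$$\sup_{r,i}|x_i^r|\le C\big(1+\max_i|x_i^0|+f^{-1}(\theta/n)\big).$$

*(b) If $n\le2$, then in any dimension there is $\bar\epsilon>0$ such that every trajectory with step sizes $\epsilon_r\le\bar\epsilon$ is bounded.*

For a Gaussian kernel, $f^{-1}(\theta/n)$ has order $\sqrt{\log n}$, the radius of an $n$-point Gaussian sample. The proof in Section 6 rests on the next lemma. Although $V$ may have critical points arbitrarily far out, in the plane it has a steep band of levels at every scale.

**Lemma 3** (Steep levels). *Suppose $d\le2$ and Assumptions 1 and 2 hold. There are $\eta>0$ and $a_0\ge1$ such that, for every $a\ge a_0$, some closed interval $I\subset[a,2a]$ of length $\eta a$ satisfies $|\nabla V|\ge\eta\sqrt a$ on $V^{-1}(I)$.*

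We obtain Lemma 3 by applying the Morse–Sard theorem to a rescaled limit of $V$. The use of Sard's theorem to control perturbed gradient flows is classical; see Hurley [7].

## 4 Escape of SVGD

Our main result shows that Theorem 1 covers every case in which boundedness can be guaranteed.

**Theorem 2** (Escape of SVGD). *Let $d\ge3$ and let $k$ satisfy Assumption 3. There are a target $P$ with $V\in C^\infty$ satisfying Assumptions 1 and 2, and a constant $\bar\epsilon\in(0,1/L]$, with the following property. For every $n\ge3$ there is a nonempty open set $\Omega_n\subset(\mathbb R^d)^n$ such that, for every initialization in $\Omega_n$ and all step sizes $\epsilon_r\le\bar\epsilon$,*
$$|x_i^r|^2\asymp|x_i^0|^2+\frac{b_r}n\qquad\text{and}\qquad\mathrm{KSD}(\mu_r^n,P)\le\frac C{\sqrt n}\qquad\text{for all }i\text{ and }r.$$
*The target and the constants do not depend on $n$ or on the step sizes.*

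Thus, whenever $b_r\to\infty$, all of the mass leaves every compact set while the KSD stays at the Monte Carlo level. Letting the step sizes tend to zero gives the same statement in continuous time, so this is not a numerical instability. Gorham and Mackey [6] exhibited hand-placed point sets with small KSD that are not tight. Here the algorithm itself carries the points away.

The proof has two geometric ingredients. To state the first, let $\mathcal X_q$ be the set of configurations $x=(x_1,\dots,x_q)$ of distinct points. It is open and connected. Define
$$K(x)\triangleq(k(x_i,x_j))_{ij}\otimes I_d,\qquad R_i(x)\triangleq\sum_j\nabla_1k(x_j,x_i),\qquad\omega\triangleq K^{-1}R.$$
An isolated cluster of $q$ particles takes Euler steps of size $\epsilon_r/n$ along the field
$$F_V(x)\triangleq R(x)-K(x)\,(\nabla V(x_i))_{i\le q}.$$
So $\omega(x)$ lists the gradients that would hold the cluster still. If the cluster is to drift very slowly along a path $\gamma$, the potential under its members must therefore rise by approximately the *gain*
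$$G(\gamma)\triangleq\Big(\int\omega_i(\gamma(s))\cdot\gamma_i'(s)\,ds\Big)_{i\le q}\in\mathbb R^q .$$

**Lemma 4** (Uphill loops). *If $d,q\ge3$, every point of $\mathcal X_q$ is the base of a piecewise smooth loop whose gain has all coordinates positive.*

Lemma 4, proved in Section 7, was suggested by swimming at low Reynolds number, where a cyclic change of shape produces net motion [12, 14]. It lets a cluster climb a slope of bounded steepness. For a sub-Gaussian target, the height $m$ must then be reached within distance $O(\sqrt m)$ of the origin. For a Lipschitz score, the points of the route at heights $m$ and $l$ must be at least of order $\sqrt{|m-l|}$ apart. Three dimensions have room for infinitely many such routes.

**Lemma 5** (Snowflake tracks). *For $j\ge1$ there are nearest-neighbor paths $(y_{j,m})_{m\ge j^{32}}$ in $\mathbb Z^3$ such that*

1. $|y_{j,m}|\asymp\sqrt m$,
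2. $|y_{j,m}-y_{i,l}|\ge c\sqrt{|m-l|}$ *for all $i,j$, and*
3. $|y_{j,m}-y_{i,l}|\ge j/5$ *when $i\ne j$.*

A single such path is a lattice version of Assouad's snowflake embedding [1], and the idea of letting a function increase along a fractal arc is Whitney's [19]. We give a direct construction in Section 8. In Section 9 we combine Lemmas 4 and 5 and make the resulting motion stable, which yields the following statement.

**Lemma 6** (Escape tubes). *Let $d\ge3$, let $k$ satisfy Assumption 3, and put $q_j=3+(j\bmod3)$. There are $V\in C^\infty$ with bounded Hessian and $V\ge c|x|^2-C$, constants $\delta>0$ and $j_0$, and, for each $j\ge j_0$, a closed set $E_j\subset\mathbb R^d$ and a configuration $z^j\in\mathcal X_{q_j}$ such that the following hold.*

*(a) On $E_j$ we have $|\nabla V|\le C$ and $|x|\ge cj^{16}$. Moreover, $\operatorname{dist}(E_j,E_i)\ge cj$ for $i\ne j$.*

*(b) Suppose $|x^0-z^j|\le\delta$ and $x^{s+1}=x^s+h_s(F_V(x^s)+\zeta_s)$ with $0\le h_s\le\delta$ and $|\zeta_s|\le\delta$ for $s<r$. Then, for all $i\le q_j$,*
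$$x_i^r\in E_j\qquad\text{and}\qquad|x_i^r|^2\asymp j^{32}+\sum_{s<r}h_s .$$

**Proof of Theorem 2.** Take $V$ from Lemma 6, normalized by an additive constant, and let $\bar\epsilon\le\min(\delta,1/L)$. Assumptions 1 and 2 hold. For any $J\ge j_0$ we can write $n=\sum_{j\in S}q_j$ for a finite set $S$ of indices at least $J$. Let $\Omega_n$ be the product of the open $\delta$-balls around $z^j$, $j\in S$.

As long as every cluster lies in its own tube, Lemma 6(a) shows that cluster $j$ follows the recursion in Lemma 6(b) with $h_s=\epsilon_s/n$ and
$$|\zeta_s|\le Cn\sup_{t\ge cJ}\big(f(t)+|f'(t)|\big).$$
By (K2), this is at most $\delta$ when $J=J(n)$ is large. By induction the clusters never leave their tubes, and the estimate on $|x_i^r|^2$ follows.

Since $\nabla V$ is bounded on the tubes, $|k_P|\le C$ for the at most $5n$ ordered pairs within clusters. For large $J$, (K2) gives $|k_P|\le1/n$ for all other pairs. Hence $\mathrm{KSD}(\mu^n_r,P)^2\le C/n$. ∎

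The potential can be altered on any ball at the cost of discarding finitely many tubes. In particular, $P$ may have the score of a standard Gaussian on as large a ball as we like.

## 5 Divergence of SVGD from Independent Particles

Because $\Omega_n$ is open, even an exact sample from the target diverges in expectation.

**Corollary 1** (Sharp moment growth). *In the setting of Theorem 2, draw $n\ge3$ initial particles independently from a distribution with a positive density and a finite second moment, for instance from $P$. Then*
$$c_n\sqrt{b_r}-C\le\mathbb E\,W_1(\mu_r^n,P)\le C(1+\sqrt{b_r}),$$
*where $c_n>0$ and $C$ may depend on the initial distribution.*

*Proof.* The distance $W_1(\mu,P)$ differs from $\mathbb E_\mu|X|$ by at most $\mathbb E_P|X|$. The lower bound holds because $\Omega_n$ has positive probability. The upper bound follows from Lemma 2, (1) and Jensen's inequality. ∎

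The probability of $\Omega_n$ may be tiny. Our last theorem shows that divergence can also be the typical outcome.

**Theorem 3** (Divergence with high probability). *Let $d\ge3$, let $k$ satisfy Assumption 3, and suppose that $f$ decays faster than every power. The target $P$ and the constant $\bar\epsilon$ of Theorem 2 can be chosen, together with a distribution $\nu$, so that the following holds.*

*Let $\alpha\in(0,1]$, and let $\mu$ have a finite third moment and $\mathrm{KL}(\mu\Vert P)<\infty$. Then $\mu_0^\infty\triangleq(1-\alpha)\mu+\alpha\nu$ has a finite second moment and $\mathrm{KL}(\mu_0^\infty\Vert P)<\infty$. If the initial particles are i.i.d. from $\mu_0^\infty$, then with probability at least $1-C_{\alpha,\mu}n^{-1/34}$,*
$$W_1(\mu_r^n,P)\ge c\,n^{-3/2}\sqrt{b_r}-C\qquad\text{for all }r\text{ and all step sizes }\epsilon_s\le\bar\epsilon .$$

The difficulty is that we do not control the bulk of the particles, some of which might chase an escaping cluster and break it up. The next lemma, proved in Section 10, shuts them out.

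**Lemma 7** (Walls). *In Lemma 6 we can also arrange the following, for some $\bar\epsilon,c_0,C_0>0$ and $w_j=c_0j\ge1$. There are pairwise disjoint sets $O_j$ with*
$$\{\operatorname{dist}(\cdot,E_j)\le w_j\}\subset O_j\subset\{\operatorname{dist}(\cdot,E_j)\le C_0w_j\}$$
*such that $x-h(\nabla V(x)-\xi)\notin O_j$ whenever $x\notin O_j$, $0\le h\le\bar\epsilon$ and $|\xi|\le w_j$.*

**Proof of Theorem 3.** Take $V$ from Lemma 7, and reduce its $\bar\epsilon$ to at most $\min(\delta,1/L)$. We use only indices $j\ge j_0$ divisible by 3, so that $q_j=3$. Let $\nu_j$ be the equal mixture of the uniform distributions on the three balls of radius $\delta/2$ around $z^j_1,z^j_2,z^j_3$. These balls lie in $E_j$, by Lemma 6(b) with $r=0$. Set $\nu=\sum_jp_j\nu_j$ with $p_j\propto j^{-34}$.

The density of $\nu$ is bounded, and its second moment is at most $C\sum_jj^{-2}$. By (1), $\mathrm{KL}(\nu\Vert P)<\infty$. The claims about $\mu_0^\infty$ follow by convexity.

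Draw each particle by first drawing its mixture component. In the probability estimates below, constants may depend on $\alpha$ and $\mu$, and we may assume $n$ is large. Let $J=n^{1/34}$. For $j\in[J,2J]$, the component $\nu_j$ has probability $a_j=\alpha p_j\asymp1/n$. Let $A_j$ be the event that it receives exactly three particles, one from each ball. Then
$$\mathbb P(A_j)=n(n-1)(n-2)(a_j/3)^3(1-a_j)^{n-3}\ge c.$$
The analogous formula for two indices, together with $1-a_i-a_j\le(1-a_i)(1-a_j)$, gives
$$\mathbb P(A_i\cap A_j)\le(1+C/n)\,\mathbb P(A_i)\,\mathbb P(A_j)\qquad(i\ne j).$$
By Chebyshev's inequality, some $A_j$ occurs with probability at least $1-C/J$. The sets $O_j$ with $j\ge J$ lie in $\{|x|\ge cJ^{16}\}$. By Markov's inequality, they contain no particle drawn from $\mu$, except with probability $CnJ^{-48}\le C/J$.

On the remaining event there is $j\in[J,2J]$ such that three particles start within $\delta$ of the configuration $z^j$ and all others start outside $O_j$. Apply (2) with $\rho=\sqrt J$. By the decay of $f$, for large $n$ we have $|\xi_i|\le w_j$ for every particle in every configuration. Lemma 7 therefore keeps the other $n-3$ particles outside $O_j$ forever.

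While the three particles lie in $E_j$, any other particle is at a distance $t\ge w_j$ from each of them and has $|\nabla V|\le C+Lt$. By (K1), the three particles thus follow the recursion in Lemma 6(b) with
$$|\zeta_s|\le Cn\sup_{t\ge w_j}tf(t)\le\delta$$
for large $n$. By induction they stay in $E_j$ and have norm at least $c\sqrt{b_r/n}$. The inequality $W_1(\mu^n_r,P)\ge\mathbb E_{\mu^n_r}|X|-\mathbb E_P|X|$ completes the proof. ∎

These results bear on earlier guarantees in three ways. First, the initialization in Theorem 3 satisfies the hypotheses of [16, Cor. 2]. A run that attains the KSD guarantee of that corollary therefore goes on to diverge in $W_1$ if it is continued with $b_r\to\infty$.

Second, divergence is a finite-particle effect. For sufficiently small steps, continuous SVGD started from $\mu_0^\infty$ has nonincreasing KL divergence [15, Thm. 3.2], so the $T_1$ inequality keeps it within bounded $W_1$ distance of $P$. The Wasserstein discretization error thus tends to infinity, also for time averages. Consequently, the uniform Wasserstein bounds of [2] have no analogue for Gaussian or Matérn kernels under Assumptions 1 and 2 alone.

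Third, [3, Thm. 1] bounds the growth of the joint relative entropy of the particles by a constant times the elapsed time. That order cannot be improved. For a random initialization in $\Omega_n$, Theorem 2 and the Donsker–Varadhan inequality give
$$\mathrm{KL}\big(\mathrm{Law}(x^r)\,\Vert\,P^{\otimes n}\big)\ge a\,\mathbb E\sum_i|x_i^r|^2-n\log\mathbb E_Pe^{a|X|^2}\ge c\,b_r-Cn .$$

## 6 Proof of Theorem 1: Confinement of SVGD

We first prove Lemma 3, using the following case of a theorem of Bates [4]: *the critical values of a function $\mathbb R^2\to\mathbb R$ with Lipschitz gradient have Lebesgue measure zero.* Adding a dummy variable gives the same statement on $\mathbb R$.

Suppose Lemma 3 fails. Then for every $j$ there is $a_j\ge j$ such that each closed subinterval of $[a_j,2a_j]$ of length $a_j/j$ contains a value $V(x)$ with $|\nabla V(x)|<\sqrt{a_j}/j$. The functions $V_j(y)=V(\sqrt{a_j}\,y)/a_j$ have $L$-Lipschitz gradients, and $V_j(0)$ and $\nabla V_j(0)$ tend to zero. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1_{\rm loc}$ to a function $V_\infty$ with Lipschitz gradient.

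For any $t\in[1,2]$ there are points $y_j$ with $|V_j(y_j)-t|\le1/j$ and $|\nabla V_j(y_j)|\le1/j$. They are bounded, by (1). Hence every $t\in[1,2]$ is a critical value of $V_\infty$. This contradicts Bates's theorem and proves Lemma 3.

**Part (a).** Decrease $\eta$ so that $\eta\le2L$. By (1), for $a\ge1$ the set $\{V\le2a\}$ has diameter at most $C_1\sqrt a$. Put
$$\theta=\min\Big(\frac12,\frac{\eta}{2C_1(L+\kappa)}\Big),\qquad\rho=f^{-1}(\theta/n),\qquad a=\max\Big(a_0,\ \max_iV(x_i^0),\ \frac{4(L+\kappa)^2\rho^2}{\eta^2}\Big).$$
Let $[u,u+\eta a]$ be the interval from Lemma 3. We show by induction that every particle satisfies $V\le u+\eta a$. This holds initially. If it holds in some round, then (2) gives
$$|\xi_i|\le(L+\kappa)(\rho+\theta C_1\sqrt a)\le\eta\sqrt a .$$
If $V(x_i)\ge u$, then $|\nabla V(x_i)|\ge|\xi_i|$, so by (3) the potential of particle $i$ does not increase. If $V(x_i)<u$, it increases by at most $\eta^2a/(2L)\le\eta a$. This closes the induction, and (1) gives $|x_i^r|\le C\sqrt a$, which is the stated bound.

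**Part (b).** One particle, or two coincident particles, perform gradient descent. Otherwise put $m=(x_1+x_2)/2$, $z=x_1-x_2$, $\varphi(z)=1-f(|z|)$ and
$$\mathcal E(m,z)=V(m+z/2)+V(m-z/2)-\log\varphi(z).$$
Adding and subtracting the two updates gives the increments
$$\Delta m=-\tfrac\epsilon4(2-\varphi)\nabla_m\mathcal E,\qquad\Delta z=-\epsilon\varphi\,\nabla_z\mathcal E .$$
By (K1), $|\Delta z|\le\epsilon(L/2+\kappa)|z|\le|z|/2$ for small $\epsilon$. By (K4), $\varphi\ge\varphi(z)/4$ along the step.

Since $\varphi$ is nonnegative with bounded Hessian, $|\nabla\varphi|^2\le C\varphi$, and so $\|\nabla^2\log\varphi\|\le C/\varphi$. Taylor's theorem now gives
$$\Delta\mathcal E\le(C-1/\epsilon)\big(|\Delta m|^2+|\Delta z|^2/\varphi(z)\big)\le0$$
for small $\epsilon>0$. As $\mathcal E\ge V(x_1)+V(x_2)$, the trajectory is bounded by (1). ∎

## 7 Proof of Lemma 4: Uphill loops

The map $\omega$ is invariant under common translations, equivariant under relabeling, and odd. We first find a configuration $A$ with $g\triangleq\sum_i\omega_i(A)\ne0$. By symmetry of $K$, we have $g=\sum_iw_iR_i$, where $w$ solves $\sum_jk(A_i,A_j)w_j=1$ for all $i$.

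For $q=3$, take a nondegenerate isosceles triangle with apex $A_3$, base length $t$ and leg length $t'\ne t$. Then $w_1=w_2$, and
$$(1+f(t))w_1+f(t')w_3=1,\qquad2f(t')w_1+w_3=1.$$
This system is nonsingular by (K3). Since $R_1+R_2=-R_3$,
$$g=(w_3-w_1)R_3=\frac{f(t)-f(t')}{1+f(t)-2f(t')^2}\,R_3 .$$
By (K1), $f(t)\ne f(t')$ and $R_3$ is a positive multiple of $2A_3-A_1-A_2$. Thus $g\ne0$. For $q>3$, place the additional points far from the triangle and from each other, and use (K2) and continuity.

Fix a path $\sigma$ in $\mathcal X_q$ from $A$ to $-A$. Form a loop in four stages: translate $A$ by $g$, follow the translate of $\sigma$, translate by $-g$, and follow $\sigma$ backward. The gains of the two copies of $\sigma$ cancel, and each translation contributes $|g|^2$ to the sum of the coordinates of the gain. That sum is therefore $2|g|^2$.

Cyclic relabeling produces $q$ loops whose gains are the cyclic shifts of this gain. Join each loop to the desired base point by a path traversed once in each direction, which adds no gain. Their concatenation has gain $2|g|^2(1,\dots,1)$. ∎

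## 8 Proof of Lemma 5: Snowflake tracks

In this section $\|\cdot\|$ is the maximum norm, distances refer to it, and $N=256$.

**One path.** Start from the straight lattice path from $0$ to $Ne_1$. For each of the 32 even integers $a\in[96,160)$, replace the edge from $(a,0,0)$ to $(a+1,0,0)$ by a detour. The detour takes 1020 self-avoiding steps in $\{a\}\times\{0,\dots,32\}^2$, takes one step along $e_1$, and retraces its route in the adjacent plane. The resulting *generator* is self-avoiding and has $256+32\cdot2040=N^2$ edges.

Given a self-avoiding lattice path, dilate it by $N$ and replace each edge by a congruent lattice copy of the generator. We fix one orientation for each edge direction, using a translate for the direction $e_1$. Each copy leaves its edge only within the box of points that project to the middle quarter of the edge and lie within distance 32 of it. Boxes of different edges of $N\mathbb Z^3$ are disjoint, and no box meets another edge. So the new path is again self-avoiding.

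The generator begins with the edge $[0,e_1]$. Iterating the substitution on this edge therefore yields an infinite self-avoiding path $(y_m)_{m\ge0}$ with $y_{N^2m}=Ny_m$. For $J\ge0$ and $a=\lfloor m/N^{2J}\rfloor$,
$$\operatorname{dist}\big(y_m,[N^Jy_a,N^Jy_{a+1}]\big)\le\tfrac18(N^J+N^{J-1}+\cdots)\le N^J/7.\tag{4}$$
Taking the least $J$ with $N^{2J}>m$ gives $\|y_m\|\le C\sqrt m$.

If $2N^{2J}\le|m-l|<2N^{2J+2}$, the edges that (4) assigns to $m$ and $l$ are disjoint edges of $N^J\mathbb Z^3$. They are at distance at least $N^J$, so $\|y_m-y_l\|\ge5N^J/7$. Together with the trivial case $|m-l|\le1$, this proves
$$\|y_m-y_l\|\ge c\sqrt{|m-l|}.\tag{5}$$

**Many paths.** For an integer $u\ge0$ with binary digits $u_0,u_1,\dots$, let
$$t(u)=\tfrac12\sum_au_aN^{a+1}\,(1,1,1).$$
Then $\|t(u)\|\le Nu^8$. Suppose $u\ne u'$, and let $J-1$ be the position of their highest differing digit. Every coordinate of $t(u)-t(u')$ is within $N^J/510$ of $\pm N^J/2$.

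By (4), each of $y_m$ and $y_l$ has two coordinates within $N^J/7$ of $N^J\mathbb Z$. So some coordinate of $y_m-y_l$ is within $2N^J/7$ of $N^J\mathbb Z$, and
$$D\triangleq\|y_m+t(u)-y_l-t(u')\|\ge\big(\tfrac12-\tfrac1{510}-\tfrac27\big)N^J\ge N^J/5 .$$
Both $|u-u'|$ and $\|t(u)-t(u')\|$ are at most $N^J$. Therefore
$$D\ge|u-u'|/5\qquad\text{and}\qquad D\ge\|y_m-y_l\|/6.\tag{6}$$

Set $y_{j,m}=y_m+t(j^2)$. Property 2 follows from (5) and (6). Property 3 follows from (6) and $|j^2-i^2|\ge j$. The upper bound in property 1 holds because $\|t(j^2)\|\le Nj^{16}\le N\sqrt m$. The lower bound follows from (5) and (6) with $u'=l=0$. ∎

## 9 Proof of Lemma 6: Escape tubes

We prescribe the motion of a cluster first and then build a potential that produces it. The motion is assembled from finitely many *modules*. Each module moves the cluster one lattice step and raises the potential of every member by exactly 1. Between modules the cluster passes slowly through a *station*, where errors contract. We carry out Steps 1–3 for each $q\in\{3,4,5\}$. Adding a vector of $\mathbb R^d$ to a configuration means adding it to every point.

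The potential is built as follows. Given a smooth path $\gamma$ in $\mathcal X_q$ with all $\gamma_i'\ne0$, a smooth speed $v(s)$ and a stiffness $\Lambda>0$, set
$$g(s)\triangleq\omega(\gamma(s))-v(s)K(\gamma(s))^{-1}\gamma'(s).$$
In normal coordinates around the $i$th curve, define
$$U(\gamma_i(s)+z)\triangleq\int^sg_i\cdot\gamma_i'+g_i(s)\cdot z+\tfrac\Lambda2|z|^2,\qquad z\perp\gamma_i'(s).\tag{7}$$
If the curves are embedded and disjoint, $U$ is a smooth function near them. It satisfies $\nabla U(\gamma_i(s))=g_i(s)$, and hence
$$F_U(\gamma(s))=v(s)\gamma'(s).\tag{8}$$

**Step 1: a contracting station.** By (K1) and (K3), $\omega$ is real analytic on $\mathcal X_q$. For $i\ne1$, the block $\partial\omega_i/\partial x_1$ is not identically zero. Otherwise, relabeling would make all off-diagonal blocks vanish, and translation invariance would make the diagonal blocks vanish too. The odd function $\omega$ would then be constant and so zero, whereas $R\not\equiv0$.

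We can therefore choose $x^\star\in\mathcal X_q$ and a unit vector $u\in\mathbb R^d$ such that $B\triangleq D\omega(x^\star)$ satisfies $B_{i1}u\ne0$ for all $i\ge2$. For large $\Lambda$, define $\tau\in(\mathbb R^d)^q$ by
$$\tau_1=u,\qquad\Lambda\tau_i=(B\tau)_i\quad(i\ge2).$$
For $i\ge2$ we have $\tau_i=B_{i1}u/\Lambda+O(\Lambda^{-2})\ne0$. Also, $\tau\to\hat u\triangleq(u,0,\dots,0)$ as $\Lambda\to\infty$.

Let $H_i$ be the symmetric matrix with $H_i\tau_i=(B\tau)_i$ and $z^\top H_iz=\Lambda|z|^2$ for $z\perp\tau_i$, and let $H=\operatorname{diag}(H_i)$. Then $H_i=\Lambda I$ for $i\ge2$ and $H_1=\Lambda(I-uu^\top)+O(1)$. Thus, for $z\in(\mathbb R^d)^q$,
$$z^\top(B-H)z\le-\Lambda\operatorname{dist}(z,\mathbb R\hat u)^2+C|z|^2,$$
with $C$ independent of $\Lambda$.

Put $Q=K(x^\star)^{-1}$, $|z|_Q^2=z^\top Qz$ and $Z=\{z:z^\top Q\tau=0\}$. Since $\tau\to\hat u$ and $\hat u^\top Q\hat u>0$, we have $\operatorname{dist}(z,\mathbb R\hat u)\ge c|z|$ on $Z$, uniformly for large $\Lambda$. Fix $\Lambda$ so large that $z^\top(B-H)z\le-2|z|_Q^2$ on $Z$.

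Now apply (7) to the straight path $\gamma(s)=x^\star+s\tau$. The Hessian of $U$ at $\gamma_i(s)$ maps $\tau_i$ to $g_i'(s)$ and has quadratic form $\Lambda|z|^2$ on $\tau_i^\perp$. Hence $DF_U(\gamma(s))$ is a continuous function of $(s,v(s),v'(s))$, with value $K(x^\star)(B-H)$ at $(0,0,0)$. It follows that there are $s_0\in(0,1/8)$ and $v_\star>0$ with
$$z^\top Q\,DF_U(\gamma(s))\,z\le-|z|_Q^2\qquad\text{for }z\in Z,\ |s|\le s_0,\ |v(s)|,|v'(s)|\le v_\star.\tag{9}$$
Decrease $s_0$ so that the segments $S_i=\{x_i^\star+s\tau_i:|s|\le2s_0\}$ are disjoint. Fix $\ell$, the same for all three values of $q$, so large that $\bigcup_iS_i$ projects injectively to the torus $\mathbb R^d/\ell\mathbb Z^d$.

**Step 2: modules.** For each $e\in\{\pm e_1,\pm e_2,\pm e_3\}$, choose a smooth path $\gamma=\gamma^e:[-2s_0,1+2s_0]\to\mathcal X_q$ with the following properties.

- For $|s|\le2s_0$, we have $\gamma(s)=x^\star+s\tau$ and $\gamma(1+s)=x^\star+s\tau+\ell e$.
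- For each $i$, there is a subinterval of $I\triangleq(2s_0,1-2s_0)$ on which point $i$ moves and all other points rest.
- Every coordinate of $G(\gamma|_{[0,1]})$ exceeds 1.

The last property is obtained by inserting enough copies of a loop from Lemma 4. Corners are smoothed by stopping at them, which does not change the gain.

Define $\lambda(s)\in\mathbb R^q$ by $\lambda_i=(K(\gamma)^{-1}\gamma')_i\cdot\gamma_i'$. Where only point $i$ moves, $\lambda$ is a positive multiple of the $i$th basis vector. So there are smooth $\psi_i\ge0$, compactly supported in $I$, such that $\int\psi_i\lambda$ is the $i$th basis vector.

We next put the curves in general position. Let $\beta$ be smooth, positive on $I$ and zero elsewhere. Add $\beta(s)(a_i^e+s\,\tilde a_i^e)$ to $\gamma_i^e$, with small parameters $a_i^e,\tilde a_i^e\in\mathbb R^d$. For almost every choice of the parameters, we claim that

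- every $\gamma_i^e$ has nonvanishing derivative, and
- on the torus, the $6q$ arcs $\gamma_i^e|_I$ are injective, pairwise disjoint, and disjoint from all of the segments $S_1,\dots,S_q$.

Indeed, each failure is a solution of one of countably many systems of $d\ge3$ equations in at most two curve variables. Each system depends submersively on the parameters, because on $I$ the map $s\mapsto(\beta(s),s\beta(s))$ is nonzero, injective and has nonzero derivative. Its solution set, in curve variables and parameters together, is thus a manifold of smaller dimension than the parameter space, and it projects to a null set of parameters. Fix a good choice, small enough for the next step. From now on $\gamma$ and $\lambda$ refer to the perturbed paths.

**Step 3: speeds.** Let $\chi:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to 1 near $\mathbb Z$, and equal to 0 at distance at least $s_0/2$ from $\mathbb Z$. For $v_0>0$ and $\theta\in(0,1]$, give the module the speed
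$$v=v_0\big(1-(1-\theta)\chi\big)+\sum_i\sigma_i\psi_i .$$
We choose the coefficients $\sigma_i$ so that $\int_0^1g_i\cdot\gamma_i'=1$ for every $i$. This is the linear system
$$\sum_i\sigma_i\int\psi_i\lambda=G(\gamma|_{[0,1]})-(1,\dots,1)-v_0\int_0^1\big(1-(1-\theta)\chi\big)\lambda .$$
With no perturbation and $v_0=0$, its matrix is the identity and its right side is positive. For a small perturbation and a small fixed $v_0$, it therefore has a positive solution that is bounded uniformly in $\theta$. We also take $v_0$ so small that $|v|,|v'|\le v_\star$ on $[-s_0,s_0]$ for all $\theta$.

By (8), $\gamma$ is an orbit of $F_U$. Let $\Phi_1$ and $\Phi_2$ be the linearized flows along its parts $[-s_0,s_0]$ and $[s_0,1-s_0]$. Let $\Pi$ be the $Q$-orthogonal projection onto $Z$; its kernel is $\mathbb R\tau$.

On the first part, differentiating (8) gives $DF_U\,\tau=v'\tau$. The projection $z$ of any solution of the linearized equation therefore satisfies $\dot z=\Pi\,DF_U\,z$. By (9),
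$$\|\Pi\Phi_1\|_Q\le\exp\Big(-\int_{-s_0}^{s_0}\frac{ds}{v(s)}\Big),$$
which tends to zero as $\theta\to0$.

On the second part, $v\ge v_0$ and $DF_U$ is bounded uniformly in $\theta$. Hence $\Phi_2$ is bounded uniformly in $\theta$. Moreover, $\Phi_2\tau=\tau$, because $F_U=v_0\tau$ at both ends. We can thus fix $\theta$ so that, for all six modules,
$$\|\Pi\Phi_2\Phi_1\|_Q=\|\Pi\Phi_2\Pi\Phi_1\|_Q\le1/4.\tag{10}$$

**Step 4: assembly.** Regard $\mathbb Z^3$ as a subset of $\mathbb Z^d$. Using the modules for $q=q_j$, define
$$\Gamma^j(m+s)=\ell y_{j,m}+\gamma^{e}(s),\qquad e=y_{j,m+1}-y_{j,m},\quad s\in[0,1],\quad m\ge j^{32}.$$
The paths and their speeds join smoothly, since all modules agree at the stations. The sequence $(y_{j,m})_m$ is injective, so by Step 2 the $q_j$ curves $\Gamma^j_i$ are injective and disjoint. We keep only the tracks $j\ge j_0$, where $j_0$ is large. By property 3 of Lemma 5, the curves of track $j$ are then at distance at least $cj$ from those of all other tracks.

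Define $U$ near all of the curves by (7). By Step 3, we may normalize it so that $U(\Gamma_i^j(m))=m$ for every integer $m\ge j^{32}$.

The modules are bounded, finite in number and placed at lattice points. Up to translation, only finitely many arrangements of modules therefore occur near any given module. Consequently there is $\rho>0$ such that $U$ is well defined and smooth, with uniformly bounded gradient and Hessian, within distance $3\rho$ of the curves $\Gamma_i^j([j^{32}+\frac12,\infty))$. Let $E_j$ be the closed $\rho$-neighborhood of these $q_j$ curves. The union $E=\bigcup_jE_j$ is locally finite and hence closed. The geometric claims in part (a) follow from Lemma 5.

**Step 5: stability.** For $m\ge j^{32}+1$, let $p_m=\Gamma^j(m-s_0)$, and set $z^j=p_{j^{32}+1}$. The flow of $F_U$ carries $p_m$ to $p_{m+1}$, where it crosses the hyperplane $p_{m+1}+Z$ transversally. By the implicit function theorem, each $x$ near $p_m$ reaches this hyperplane at a nearby time $T(x)$ and at a point $\Psi(x)$, both smooth in $x$. Furthermore, $D\Psi(p_m)=\Pi\Phi_2\Phi_1$.

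Let $D_m$ be the closed $|\cdot|_Q$-ball of radius $\rho'$ around $p_m$. By (10), for small $\rho'$ and all $x\in D_m$,
$$|\Psi(x)-p_{m+1}|_Q\le\rho'/2\qquad\text{and}\qquad c\le T(x)\le C,$$
and each point stays within $\rho/2$ of its curve on the way. Up to translation there are only 18 cases $(q,e)$, so $\rho'$ and the constants are uniform.

Now start Euler's method for $F_U$ at $x\in D_m$, with step sizes and errors in the field both at most $\delta'$. By the discrete Grönwall inequality, for small $\delta'$ the iterates stay within $C\delta'$ of the exact orbit up to time $T(x)+\delta'$. So for small $\delta'$ their points stay in $E_j$, and the first iterate whose elapsed time is at least $T(x)$ lies in $D_{m+1}$.

We can then repeat the argument from $D_{m+1}$. Each passage takes a time between $c$ and $C$. After total time $t$ from $D_{j^{32}+1}$, all points are therefore within distance $C$ of $\ell y_{j,m}$ for some $m\asymp j^{32}+t$. For large $j_0$, property 1 of Lemma 5 gives part (b) with $U$ in place of $V$.

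**Step 6: a global potential.** We claim that, for all $x,x'\in E$,
$$|\nabla U(x)-\nabla U(x')|\le C|x-x'|,\qquad|U(x)-U(x')-\nabla U(x')\cdot(x-x')|\le C|x-x'|^2.\tag{11}$$
If $|x-x'|\le\rho$, this is Taylor's theorem. Otherwise, suppose $x$ lies along module $m$ of track $j$ and $x'$ along module $l$ of track $i$. By property 2 of Lemma 5,
$$|U(x)-U(x')|\le|m-l|+C\le C|y_{j,m}-y_{i,l}|^2+C\le C|x-x'|^2 .$$
Since $\nabla U$ is bounded on $E$, (11) follows.

The $C^{1,1}$ Whitney extension theorem [5, 8] states that *values and gradients satisfying (11) on a closed subset of $\mathbb R^d$ are those of a function on $\mathbb R^d$ with Lipschitz gradient.* Let $\tilde U$ be such an extension. Expanding around a nearest point $x'\in E$, where $U(x')\ge c|x'|^2-C$ by property 1, gives
$$\tilde U(x)\ge c|x'|^2-C-C\operatorname{dist}(x,E)^2 .$$

Let $\Delta$ be a regularized distance to $E$ [17, Ch. VI, Thm. 2]. That is, $\Delta\asymp\operatorname{dist}(\cdot,E)$, and off $E$ it is smooth with $|\nabla\Delta|\le C$ and $\|\nabla^2\Delta\|\le C/\Delta$. Then $\Delta^2$ has a Lipschitz gradient that vanishes on $E$. For large $A$, the function $\tilde U+A\Delta^2$ is at least $c|x|^2-C$ and has a Lipschitz gradient equal to $\nabla U$ on $E$.

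Let $V$ be its convolution with a compactly supported mollifier. Then $V$ is smooth, has bounded Hessian, and obeys a lower bound of the same form. If the mollifier is narrow enough, $|\nabla V|\le C$ on $E$ and $|F_V-F_U|\le\delta'/2$ on each $E_j^{q_j}$. Finally, take $\delta\le\delta'/2$ so small that the $\delta$-ball around $z^j$ lies in $D_{j^{32}+1}$. Step 5 then gives part (b). ∎

## 10 Proof of Lemma 7: Walls

We first construct cutoffs that are steep on a fixed range of values. There are $C_0\ge1$ and $0<\theta_1<\theta_2<1$, depending only on $d$, such that every nonempty $E\subset\mathbb R^d$ and every $w>0$ admit a smooth $\Theta:\mathbb R^d\to[0,1]$ with the following properties.

- $\Theta=1$ where $\operatorname{dist}(\cdot,E)\le w$, and $\Theta=0$ where $\operatorname{dist}(\cdot,E)\ge C_0w$.
- $|\nabla\Theta|\le C_0/w$ and $\|\nabla^2\Theta\|\le C_0/w^2$.
- $|\nabla\Theta|\ge1/(C_0w)$ where $\theta_1\le\Theta\le\theta_2$.

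By scaling, assume $w=1$. Take a smooth partition of unity consisting of the $\mathbb Z^d$-translates of one compactly supported function. Let $\Theta$ be the sum of the members whose supports meet $\{\operatorname{dist}(\cdot,E)\le1\}$. On each closed unit lattice cube, $\Theta$ is a translate of one of finitely many smooth functions, from a list that does not depend on $E$. By Sard's theorem, the critical values of these functions on the cube form a compact null set. Choose $[\theta_1,\theta_2]$ disjoint from this set. The bounds then follow by compactness.

Apply this to $E_j$ and $w_j=c_0j$ to obtain $\Theta_j$. By Lemma 6(a), the closed $C_0w_j$-neighborhoods of the sets $E_j$ are pairwise disjoint when $c_0$ is small. Increase $j_0$ so that $w_j\ge1$. Replace $V$ by
$$V+A\sum_jw_j^2\Theta_j .$$
The added function is smooth and nonnegative, has bounded Hessian, and is constant near each $E_j$. So Lemma 6 remains valid.

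On the support of $\Theta_j$, the original gradient has norm at most $C_1w_j$. Where $\theta_1\le\Theta_j\le\theta_2$, the new potential therefore satisfies, for $|\xi|\le w_j$,
$$\nabla\Theta_j\cdot(\nabla V-\xi)\ge w_j|\nabla\Theta_j|\,(A/C_0-C_1-1)\ge1,\tag{12}$$
once $A$ is fixed large enough.

Let $O_j=\{\Theta_j>\theta_2\}$. Take $x\notin O_j$ and put $x^+=x-h(\nabla V(x)-\xi)$. Since $\nabla V$ is Lipschitz and bounded on $E_j$,
$$|x^+-x|\le Ch\big(w_j+\operatorname{dist}(x,E_j)\big).$$
Suppose $\bar\epsilon$ is small. If $\operatorname{dist}(x,E_j)\ge2C_0w_j$, then $\operatorname{dist}(x^+,E_j)\ge C_0w_j$, and so $\Theta_j(x^+)=0$. Otherwise $|x^+-x|\le Chw_j$, and there are two cases.

- If $\Theta_j(x)<\theta_1$, then $\Theta_j(x^+)\le\theta_1+Ch\le\theta_2$.
- If $\theta_1\le\Theta_j(x)\le\theta_2$, then (12) and Taylor's theorem give $\Theta_j(x^+)\le\Theta_j(x)-h+Ch^2\le\theta_2$.

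In every case $x^+\notin O_j$. None of the constants depends on $j$. ∎

## 11 Conclusions and Limitations

A Lipschitz score and sub-Gaussian tails guarantee that small-step SVGD stays bounded exactly when $\min(d,n)\le2$. In the other cases, clusters of particles can climb the potential indefinitely, and the worst-case first moment grows like the square root of the step size sum. Any Wasserstein guarantee for all iterations with these kernels in dimension three or more must therefore assume more about the target.

Our target is built for the purpose, and its constants are not explicit, so the results do not say that escape is common in applications. Theorem 3 uses a designed component of arbitrarily small weight in the initial distribution, shows escape for only a few particles, and excludes IMQ kernels. We also keep the kernel fixed throughout the run. Three questions remain. Can a positive fraction of a large exact sample from $P$ escape with high probability? Can escape occur when the bandwidth is chosen by the median heuristic? Does a log-Sobolev inequality, in place of $T_1$, restore confinement in every dimension?

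## A Kernel Assumptions

Gaussian, IMQ and Matérn kernels correspond to $\pi$ being a point mass, a gamma distribution and an inverse gamma distribution, respectively. The last has a finite second moment when the Matérn smoothness exceeds 2. Gaussian and Matérn kernels decay at least exponentially, so Theorem 3 applies to them.

For (K1), a Laplace transform is analytic on $(0,\infty)$. Since $u$ increases and $e^{-ut^2}$ decreases in $u$, Chebyshev's association inequality gives
$$0<-f'(t)=2t\int ue^{-ut^2}\pi(du)\le\kappa tf(t).$$

For (K2), the derivatives of $z\mapsto e^{-u|z|^2}$ of order $i\le4$ are bounded by $Cu^{i/2}$ and vanish at infinity. By dominated convergence, $k$ has bounded derivatives up to order four, and they vanish as $|x-y|\to\infty$. In addition, $t|f'(t)|\le2/e$. These facts also give Assumptions 2 and 3 of [16].

Property (K3) holds for every Gaussian kernel and is preserved by mixing. Property (K4) follows by integrating $1-e^{-a/4}\ge(1-e^{-a})/4$, which holds for $a\ge0$ by concavity.
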